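# Approximate Integer Decompositions for Augmenting Disconnected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri and Shepherd conjectured that the cut relaxation of every 0-1 skew supermodular function has the 2-approximate integer decomposition property. We prove the property, with 28 in place of 2, for *Steiner sums of crossing families*. In these problems the nodes are partitioned into blocks, each block has a crossing family of cuts to be covered, and each may route freely through the other blocks. We deduce a factor of 30 for raising edge-connectivity by one between pairs that are at most 1-connected. We obtain the same factor for an integer-valued problem, the 2-edge-connected spanning subgraph problem without repeated edges. For arbitrary 0-1 skew supermodular functions, we prove that an Eulerian graph with at least four edges in every required cut contains two disjoint solutions. The conjecture itself remains open.

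**Keywords:** network design, integer decomposition, crossing family, splitting-off, forest augmentation.

## 1 Introduction

This article concerns the splitting of a scaled fractional network into integral ones. Let $G=(V,E)$ be an undirected graph and $f$ a requirement function on subsets of $V$. The cut relaxation is
$$P(G,f)=\{x\in[0,1]^E : x(\delta(X))\ge f(X)\text{ for all }X\}.$$
It has the *$\alpha$-approximate integer decomposition property* ($\alpha$-IDP) if the following holds for every positive integer $k$. Whenever $x\in P(G,f)$ and $kx$ is integral, there are 0-1 vectors $h_1,\dots,h_k\in P(G,f)$ with $\sum_i h_i\le\alpha kx$.

A family $\mathcal F$ is *skew crossing* if for all $X,Y\in\mathcal F$, either $X\cap Y,X\cup Y\in\mathcal F$ or $X-Y,Y-X\in\mathcal F$. The 0-1 skew supermodular problems of [3] are those in which $f$ is the indicator of such a family. Our starting point is the following result.

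**Theorem 1.1 (Chekuri and Shepherd [3])** *If $f$ is a 0-1 function that is proper (for instance, a Steiner forest function) or downward monotone, then $P(G,f)$ has the 2-IDP.*

Chekuri and Shepherd conjectured the same for all 0-1 skew supermodular functions. They also asked whether Jain's theorem [8] for integer-valued requirements has such a strengthening. Sampling $k$ times from the convex combination that Jain's theorem provides gives $\alpha=O(\log|E|/\log\log|E|)$. We know of no general bound independent of the size of the graph.

### 1.1 Steiner Sums and Our Results

Consider adding edges to a forest $J$ so that every edge of $J$ lies on a cycle. The required sets are those that cut exactly one edge of $J$. If $J$ is a spanning tree, the required sets avoiding a root form a laminar family, and directed packing theorems apply. If $J$ has many trees, two required sets may have an intersection that cuts two trees and carries no requirement. Each tree may need the others to close its cycles. The function is in general neither proper nor downward monotone. We treat a general form of this situation.

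A family $\mathcal C$ of nonempty proper subsets of $T$ is *crossing* if $A\cap A',A\cup A'\in\mathcal C$ whenever $A,A'\in\mathcal C$, $A\cap A'\ne\emptyset$ and $A\cup A'\ne T$. The family $\overline{\mathcal C}=\{T-A:A\in\mathcal C\}$ is then crossing too. A set $X$ *splits* $S$ if both $S\cap X$ and $S-X$ are nonempty.

Partition $V$ into *blocks*. For each block $B$, choose $T_B\subseteq B$ and a crossing family $\mathcal C_B$ on $T_B$, possibly empty. A set $X\subseteq V$ is *$B$-good* if it splits no block other than $B$ and $X\cap T_B\in\mathcal C_B\cup\overline{\mathcal C}_B$. The *Steiner sum* is the family of all good sets. It is skew crossing by Lemma 4.1.

**Theorem 1.2** *Let $\mathcal F$ be a Steiner sum of crossing families, and let $G$ be a multi-graph with $|\delta(X)|\ge k$ for all $X\in\mathcal F$. Then there are $k$ edge sets, each meeting $\delta(X)$ for every $X\in\mathcal F$, such that no edge lies in more than 28 of them. Hence the cut relaxation of $\mathcal F$ has the 28-IDP.*

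The last assertion follows by taking $kx_e$ copies of each edge $e$.

Our first application is to the augmentation problems discussed in Section 5 of [3]. Write $\lambda_J(s,t)$ for local edge-connectivity. Biconnected components include bridges.

**Corollary 1.3** *Given a graph $J$ on $V$ and a set of node pairs, consider adding edges of $G$ to raise $\lambda_J(s,t)$ by one for every pair $st$.*

*(a) Suppose that every pair lies in a biconnected component of $J$. Suppose also that each such component $Q$ carries either at most one pair, or exactly those pairs of its nodes whose connectivity equals the edge-connectivity of $Q$. Then the cut relaxation has the 28-IDP.*

*(b) If $\lambda_J(s,t)\le1$ for every pair, then the cut relaxation has the 30-IDP.*

Part (a) puts no bound on the existing connectivities. The second application has an integer-valued requirement.

**Theorem 1.4** *Let $x\in[0,1]^E$ satisfy $x(\delta(X))\ge2$ for all $\emptyset\ne X\subsetneq V$, and let $kx$ be integral. Then there are $k$ 2-edge-connected spanning subgraphs, none of which repeats an edge, such that each edge $e$ lies in at most $30kx_e$ of them.*

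If a solution could repeat edges, doubled spanning trees would give the factor 2 at once. The difficulty in Theorem 1.4 is the bound $h_i\le1$.

Finally, the method of [3] packs disjoint solutions in Eulerian graphs. We show that its first nontrivial case holds for every family, with no loss.

**Theorem 1.5** *Let $\mathcal F$ be any skew crossing family, and let $G$ be an Eulerian multi-graph with $|\delta(X)|\ge4$ for all $X\in\mathcal F$. Then $G$ has two disjoint edge sets, each meeting $\delta(X)$ for every $X\in\mathcal F$.*

The proof of Theorem 1.2 groups the blocks into tree-shaped clusters. A cluster with a small boundary is solved with its internal edges and then split off. If all boundaries are large, a packing of 2-connected subgraphs merges several clusters. An edge used in a merge becomes internal, so it is used in at most one later step. This keeps the factor constant.

### 1.2 Further Related Work

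Frank [5] and Szegő [14] extended Edmonds' branching theorem to intersecting families. These results give a constant factor for a single crossing family, by dividing its members according to whether they contain a root. Shepherd and Vetta [13] obtained half-integral packings of dijoins in this spirit; see [4] for more recent work on dijoins. Steiner forest packing without a parity assumption is studied by Lau [10] and Zeng [15]. For approximation algorithms for forest augmentation, see [7]. Those algorithms bound the cost of a single solution and do not give integer decompositions.

Several of our tools have earlier sources. Lemma 2.1 is a splitting-off argument of the standard kind. Lemma 2.2 is a sequential form of skew supermodular colouring, studied by Bernáth and Király [1]. The use of rigidity in Lemma 2.3 is Jordán's idea [9]. Lemma 3.1 adapts Lovász's proof of the branching theorem [11]. The removal of Steiner nodes follows the approach of [2, 3, 6], and the idea of precolouring the edges that leave a piece appears in [10].

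## 2 Preliminaries

Graphs may have parallel edges, and loops are discarded. A graph is *Eulerian* if all its degrees are even. We write $d(X)=|\delta(X)|$, and $d(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$.

Fix $k\ge1$. A *colouring* gives each edge a subset of $\{1,\dots,k\}$, whose size is the *load* of the edge. A set $X$ *sees* colour $c$ if some edge of $\delta(X)$ has that colour. Theorem 1.2 asks for loads of at most 28 with every good set seeing all colours.

*Splitting off* $zv,zv'$ replaces these edges by $vv'$. We *lift* a colouring by giving both old edges the colours of the new one. Any set that saw a colour still sees it after lifting.

We use sets $R_1,\dots,R_k\subseteq V$ of *marked* nodes, and put $m(X)=|\{c:R_c\cap X\neq\emptyset\}|$. The function $m$ is monotone and submodular. Hence $\mu=d+2m$ satisfies
$$\mu(X)+\mu(Y)\ge\mu(X\cap Y)+\mu(X\cup Y)+2d(X-Y,Y-X),\tag{1}$$
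$$\mu(X)+\mu(Y)\ge\mu(X-Y)+\mu(Y-X)+2d(X\cap Y,V-(X\cup Y)).\tag{2}$$
Suppose $\mu\ge2k$ on a family $\mathcal F$. A member is *tight* if equality holds. A splitting is *admissible* if it preserves $\mu\ge2k$ on $\mathcal F$. A node $z$ is *free* if $X+z$ and $X-z$ belong to $\mathcal F$ for all $X\in\mathcal F$.

**Lemma 2.1** *Let $G$ be Eulerian, let $\mathcal F$ be skew crossing, and let $\mu\ge2k$ on $\mathcal F$. Let $z$ be a free node at which no splitting is admissible, and let $zv$ be an edge. Then:*

*(i) no tight set contains $z$ but not $v$;*

*(ii) the tight sets containing $v$ but not $z$ have a unique maximal member $M$, and $M$ contains all neighbours of $z$;*

*(iii) some colour $c$ has $z\in R_c$ and $R_c\cap M=\emptyset$.*

*In particular, if there are no marks, all edges at a free node can be split off admissibly.*

**Proof:** Let $\mathcal M$ consist of the tight sets containing $v$ but not $z$, and $\mathcal N$ of those containing $z$ but not $v$. For two members of the same collection, the edge $zv$ makes the last term of (2) positive. Their differences therefore cannot both lie in $\mathcal F$. So their intersection and union do, and these are tight by (1). Let $M$ be the largest member of $\mathcal M$ and $N$ the smallest member of $\mathcal N$, when these collections are nonempty.

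All values of $\mu$ are even. Thus for every other edge $zv'$, some tight set separates $z$ from both $v$ and $v'$. So either $M$ exists and contains $v'$, or $N$ exists and omits $v'$.

Suppose $N$ exists. If $M$ exists too, then $zv$ joins $N-M$ to $M-N$. By (1) and (2), the set $N-M$ is tight, so $N\cap M=\emptyset$ by minimality. In either case all neighbours of $z$ lie outside $N$. Then $\mu(N-z)\le\mu(N)-d(z)<2k$, a contradiction. This proves (i) and (ii).

Finally, $d(M+z)<d(M)$ while $\mu(M+z)\ge\mu(M)$, which gives (iii). ■

**Lemma 2.2** *Let $\mathcal F$ be skew crossing with $d\ge k$ on $\mathcal F$, and order the edges as $e_1,e_2,\dots$. One can give each end of each edge one colour so that, for every $j$ and every $X\in\mathcal F$,*
$$|\{i>j:e_i\in\delta(X)\}|+|\{\text{colours on those ends of }e_1,\dots,e_j\text{ that lie in }X\}|\ge k.$$

**Proof:** Process the edges in order. To process an edge, replace it by two *pending* ends and colour these one at a time. Let $\nu(X)$ be the sum of three quantities: the number of unprocessed edges in $\delta(X)$, the number of pending ends in $X$, and the number of distinct colours on ends in $X$. We maintain $\nu\ge k$ on $\mathcal F$. Replacing an edge by its ends does not decrease $\nu$.

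Consider a pending end at $v$. The function $\nu$ is submodular. For sets $X,Y$ containing $v$, it also satisfies
$$\nu(X)+\nu(Y)\ge\nu(X-Y)+\nu(Y-X)+2.$$
Hence the members of $\mathcal F$ that contain $v$ and have $\nu=k$ are closed under union. If there are none, use any colour. Otherwise the largest of them contains a pending end, so it contains at most $k-1$ colours. Use a colour that it lacks. These sets keep their value of $\nu$, and every other set loses at most one. ■

**Lemma 2.3** *A multi-graph with $n\ge2$ nodes and at least $k(2n-3)$ edges has a node set $Q$, $|Q|\ge2$, and disjoint edge sets $L_1,\dots,L_k$ on $Q$ with the following property. Each graph $(Q,L_c)$ is connected and remains connected after the deletion of any one node.*

**Proof:** Call an edge set *sparse* if each of its nonempty subsets $I$ has $|I|\le2|V(I)|-3$. The sparse sets form a matroid. Its rank $r(A)$ is the minimum of $\sum_i(2|V(A_i)|-3)$ over partitions of $A$ into nonempty sets $A_i$ (Lovász and Yemini [16]).

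Take a minimal nonempty $A$ with $|A|\ge k(2|V(A)|-3)$, and let $Q=V(A)$. By minimality, equality holds, and every nonempty $I\subseteq A$ has $|I|\le k(2|V(I)|-3)$. Thus $|I|\le k\,r(I)$ for all $I\subseteq A$. By Edmonds' matroid partition theorem [12], $A$ splits into $k$ sparse sets $L_c$. Each has exactly $2|Q|-3$ edges.

This suffices if $|Q|=2$. If $|Q|\ge3$ and deleting a node left nonempty parts $Q_1,Q_2$ with no edge of $L_c$ between them, then
$$|L_c|\le(2|Q_1|-1)+(2|Q_2|-1)=2|Q|-4,$$
a contradiction. So $(Q,L_c)$ is 2-connected. ■

## 3 Packing Covers for One Block

We begin with a directed statement. Let $\rho(A)$ denote the number of arcs entering $A$.

**Lemma 3.1** *Let $\mathcal C$ be a crossing family on the node set $T$ of a digraph, and let $R_1,\dots,R_k\subseteq T$ be nonempty. Put $q(A)=|\{c:R_c\cap A=\emptyset\}|$. If $\rho\ge q$ on $\mathcal C$, then the arcs can be given at most one colour each so that every $A\in\mathcal C$ disjoint from $R_c$ is entered by an arc of colour $c$.*

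**Proof:** We use induction on the number of arcs. If $q=0$ on $\mathcal C$, there is nothing to prove. Otherwise choose a colour $c$ and a maximal $Z\in\mathcal C$ disjoint from $R_c$.

Call $Y\in\mathcal C$ *dangerous* if $\rho(Y)=q(Y)$ and $Y$ meets $R_c$. Suppose $Y,Y'$ are dangerous, $Y\cap Y'\ne\emptyset$ and $Y\cup Y'\ne T$. The function $\rho$ is submodular, and $q$ is a sum of supermodular terms, one per colour. Hence $\rho(Y\cap Y')=q(Y\cap Y')$, and the supermodular inequality is an equality for each colour. For colour $c$ this says that $Y\cap Y'$ meets $R_c$. So $Y\cap Y'$ is dangerous.

We claim that some arc enters $Z$ and no dangerous set. Consider collections $\mathcal Y$ of dangerous sets with pairwise disjoint complements such that $W=Z\cap\bigcap\mathcal Y$ belongs to $\mathcal C$. The empty collection qualifies, with $\bigcap\mathcal Y=T$. Choose $\mathcal Y$ so that $\bigcap\mathcal Y$ is minimal.

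Each $R_i$ is nonempty, so it is disjoint from at most one member of $\mathcal Y$. The set $R_c$ is disjoint from none. Therefore
$$\rho(W)\ge q(W)\ge1+\sum_{Y\in\mathcal Y}q(Y)=1+\sum_{Y\in\mathcal Y}\rho(Y).$$
So some arc $uv$ enters $W$ and no member of $\mathcal Y$. Then $u\in\bigcap\mathcal Y$, and the arc enters $Z$.

Suppose that $uv$ enters a dangerous set $Y'$. Intersect $Y'$ successively with those members of $\mathcal Y$ whose complements meet $T-Y'$. At each step both sets contain $v$ and their complements meet, so the result is dangerous. Replace these members of $\mathcal Y$ by the result. The complements are still pairwise disjoint. Also $W\cap Y'\in\mathcal C$, since $W$ and $Y'$ both contain $v$ and omit $u$. But $\bigcap\mathcal Y$ has lost $u$, a contradiction. This proves the claim.

Give the arc $uv$ colour $c$, delete it, and add $v$ to $R_c$. The inequality $\rho\ge q$ persists, so induction applies. It remains to check a set $A\in\mathcal C$ that contains $v$ and is disjoint from the old $R_c$. The union $A\cup Z$ is not $T$, so it lies in $\mathcal C$. Maximality gives $A\subseteq Z$, and hence $uv$ enters $A$. ■

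We next allow Steiner nodes, which may themselves be marked.

**Lemma 3.2** *Let $\mathcal C$ be a crossing family on $T\subseteq V$, and let $\mathcal F=\{X\subseteq V:X\cap T\in\mathcal C\cup\overline{\mathcal C}\}$. Let $R_1,\dots,R_k\subseteq V$, possibly empty, satisfy $d+m\ge k$ on $\mathcal F$. Then there is a colouring with loads at most 6 in which every $X\in\mathcal F$ disjoint from $R_c$ sees $c$.*

**Proof:** The family $\mathcal F$ is a Steiner sum with one block, so it is skew crossing (Lemma 4.1). The nodes outside $T$, which we call Steiner nodes, are free. After doubling the edges, it suffices to prove the following.

*If the graph is Eulerian and $\mu\ge2k$ on $\mathcal F$, then a colouring as required exists with loads at most 3, and at most 2 on edges with both ends in $T$.*

We use induction on $|V|+|E|$, and may assume $\mathcal C\ne\emptyset$.

Suppose $V=T$. An Eulerian orientation has $\rho\ge q$ on $\mathcal F$. Replace each empty $R_c$ by a single node. Apply Lemma 3.1 once to $\mathcal C$ and once to $\overline{\mathcal C}$. This gives loads at most 2. If $R_c$ was empty, then each member of $\mathcal F$ or its complement avoids the added node, so every member sees $c$.

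Now suppose $V\ne T$. An isolated Steiner node can be deleted. If a Steiner node has an admissible splitting, perform it, apply induction, and lift.

Otherwise Lemma 2.1 applies at every Steiner node. No two Steiner nodes $z,v$ are adjacent, since part (ii) at $z$ would contradict part (i) at $v$. Take a Steiner node $z$ and two edges $zv,zv'$. Then $v,v'\in T$. Let $M$ and $c$ be given by Lemma 2.1 for $zv$. Split off the two edges and add $v$ to $R_c$.

A set whose degree falls is either non-tight, and so has slack at least 2, or is a tight subset of $M$ containing $v$. In the latter case it gains the mark $c$. Thus $\mu\ge2k$ still holds, and induction applies. The new edge lies within $T$, so its load is at most 2. Lift the colouring and add colour $c$ to $zv$.

The only requirements lost in this step concern colour $c$ and sets that contain $v$ but avoid the old $R_c$. Such a set omits $z$, so it sees $c$ on $zv$. ■

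## 4 Steiner Sums

### 4.1 Clusters

A *clustering* is a forest whose nodes are the blocks. Each of its trees is a *cluster*, which we also regard as a subset of $V$. The *branches* at a block $B$ are the components obtained by deleting $B$ from its tree, again regarded as subsets of $V$.

A $B$-good set is *regular* if it splits no branch at $B$ and no cluster other than the one containing $B$. When the forest has no edges, all good sets are regular.

**Lemma 4.1** *The regular good sets form a skew crossing family closed under complementation. The same holds for the regular $B$-good sets, for each $B$.*

**Proof:** Closure under complementation is immediate. For such a family, the skew crossing condition on $X,Y$ is unchanged if either set is complemented.

Let $X,Y$ both be $B$-good. We may assume that their traces $A,A'$ on $T_B$ lie in $\mathcal C_B$. If $A\cap A'\ne\emptyset$ and $A\cup A'\ne T_B$, use the intersection and union. Otherwise the two differences have traces $A,A'$ or $T_B-A',T_B-A$. None of these operations splits a set that $X$ and $Y$ both leave unsplit.

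Now let $X$ be $B$-good and $Y$ be $B'$-good, with $B\neq B'$. We may assume that $X$ avoids the branch at $B$, or the other cluster, that contains $B'$. We assume the same of $Y$ with respect to $B$. Then $X\cap Y$ avoids the clusters of $B$ and $B'$, and is a union of other clusters. So both differences are regular and good. ■

### 4.2 A Single Cluster

**Lemma 4.2** *Suppose there is just one cluster and $d(X)\ge k$ for every regular good set $X$. Then there is a colouring with loads at most 8 in which every regular good set sees all colours.*

**Proof:** Root the tree of blocks. Let $D_B$ be the union of $B$ and its descendants. Since $V-D_B$ is empty or a branch at $B$, it suffices by complementation to treat the family $\mathcal F_B$ of regular $B$-good subsets of $D_B$.

Each $\mathcal F_B$ is skew crossing. Members of $\mathcal F_B$ and $\mathcal F_{B'}$ are nested or disjoint when $B\ne B'$. Hence $\bigcup_B\mathcal F_B$ is skew crossing.

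The *apex* of an edge is the lowest common ancestor of the blocks containing its ends. Let $E_B$ be the set of edges with apex $B$. An edge in the cut of a member of $\mathcal F_B$ either belongs to $E_B$ or leaves $D_B$.

Order the edges by nondecreasing depth of apex, and apply Lemma 2.2 to $\bigcup_B\mathcal F_B$. Give each edge the colours of its two ends.

Fix $B$. Let $R_c$ consist of the nodes of $D_B$ at which an edge leaving $D_B$ has an end of colour $c$. Use Lemma 2.2 for the initial segment of edges whose apex has smaller depth than $B$. Any such edge with an end in $D_B$ leaves $D_B$. Therefore
$$|\delta(X)\cap E_B|+m(X)\ge k\qquad\text{for all }X\in\mathcal F_B .$$

In $(D_B,E_B)$, contract each branch below $B$ to a node, retaining the marks. The family $\mathcal F_B$ becomes exactly the family of Lemma 3.2 for $T_B$ and $\mathcal C_B$. That lemma colours $E_B$ with loads at most 6. If $X\in\mathcal F_B$ avoids $R_c$, it sees $c$ on $E_B$. If it meets $R_c$, it sees $c$ on an edge leaving $D_B$.

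Do this for every $B$. The sets $E_B$ are disjoint, so each load is at most $2+6$. ■

### 4.3 Merging and Removing Clusters

An edge is *internal* if both ends lie in one cluster, and *external* otherwise. Theorem 1.2 follows from the next statement by doubling $G$ and starting with the edgeless forest.

**Theorem 4.3** *Given a clustering, let $G$ be Eulerian with $d(X)\ge2k$ for every regular good set $X$. Then there is a colouring in which every regular good set sees all colours, internal edges have load at most 8, and external edges have load at most 14.*

**Proof:** We use induction on the number of clusters. With no clusters there is nothing to prove.

*Case 1: some cluster $C$ has $d(C)\le2k$.* Let $X\subseteq C$ be regular and good for a block of $C$. Then so is $X\cup(V-C)$, and
$$4k\le d(X)+d(X\cup(V-C))=2d_{G[C]}(X)+d(C).$$
Thus $d_{G[C]}(X)\ge k$. Lemma 4.2 colours $G[C]$ with loads at most 8. Every regular set $Y$ that is good for a block of $C$ now sees all colours, because $Y\cap C$ does so within $G[C]$.

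Contract $C$ to a node $z$, regarded as a block with an empty family. The graph is still Eulerian, and $z$ is free for the remaining regular good sets. By Lemma 2.1 we may split off all edges at $z$ while preserving the cut condition. Delete $z$, apply induction, and lift.

None of the remaining regular good sets splits $C$, so the lifted colouring serves them all. The edges of $\delta(C)$ are external and receive load at most 14.

*Case 2: every cluster has degree greater than $2k$.* There are then $n\ge2$ clusters. Contract each cluster and double all remaining edges. This gives more than $2kn$ edges, so Lemma 2.3 applies. We obtain a set $Q$ of at least two clusters, and sets $L_1,\dots,L_k$ of external edges among them. Each edge lies in at most two of these sets. Each $L_c$ connects $Q$, and also connects $Q-C$ for every $C\in Q$. Give colour $c$ to $L_c$.

We next choose a block of attachment in each $C\in Q$. For each colour $c$, select an edge $e_c\in L_c$ incident with $C$. Let $b_c$ be the block of $C$ containing its end. Choose a centroid $B_C$ of the tree of $C$ for the multiset $b_1,\dots,b_k$. Thus each branch at $B_C$ contains $b_c$ for at most $\lfloor k/2\rfloor$ colours $c$.

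List the colours so that those belonging to each branch are consecutive. Let $\sigma$ be the cyclic shift of this list by $\lfloor k/2\rfloor$ places. Then no branch at $B_C$ contains both $b_c$ and $b_{\sigma(c)}$. Add colour $c$ to $e_{\sigma(c)}$, for every $c$.

Each membership of an edge in some $L_c$ accounts for the colour $c$ and at most one further colour from each end. The loads so far are therefore at most 6.

Merge the clusters of $Q$ by joining the blocks $B_C$, $C\in Q$, with an arbitrary tree. Sets that are regular for the new clustering were regular for the old one, so the cut condition holds. Apply induction and superimpose the colourings. The edges coloured above were external and are now internal, so their loads are at most $6+8$. All other load bounds follow directly from induction.

It remains to prove the following: *if a $B$-good set $X$ is regular for the old clustering and does not see colour $c$ on the edges coloured above, then it is regular for the new clustering.*

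Suppose that $B$ lies in no cluster of $Q$. Then $X$ splits none of these clusters. Since $L_c$ connects them, $X$ does not split their union, as required.

Suppose that $B$ lies in $C\in Q$. Let $W$ be the union of the other clusters of $Q$. Since $L_c$ connects $Q-C$, the set $X$ does not split $W$.

If $B=B_C$, every new branch at $B$ is an old branch or a subset of $W$, and we are done.

If $B\ne B_C$, let $P$ be the old branch at $B$ containing $B_C$. The only branch that changes is $P$, which becomes $P\cup W$. The set $C-P$ lies in a single branch at $B_C$. Hence at least one of $e_c$ and $e_{\sigma(c)}$ joins $P$ to $W$. Both edges have colour $c$, so neither lies in $\delta(X)$. Thus $X$ does not split $P\cup W$. ■

## 5 Applications to Connectivity Problems

### 5.1 Connectivity Augmentation

**Proof of Corollary 1.3:** The required sets are the shores of the minimum $s$-$t$ cuts of $J$, over all given pairs $st$.

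(a) Take the components of $J$ as blocks, with $T_B=B$. Let $Q$ be a biconnected component in $B$. A minimum cut between two nodes of $Q$ uses only edges of $Q$. Its shore within $B$ is determined by its shore within $Q$, and each other component of $J$ may lie on either side.

If $Q$ carries one pair $st$, put into $\mathcal C_B$ the shores in $B$ of the minimum $s$-$t$ cuts that contain $s$. If $Q$ carries all its pairs of minimum connectivity, put in all shores in $B$ arising from minimum cuts of $Q$. By submodularity, either collection is crossing.

Now consider shores $A,A'$ arising from different biconnected components of $B$. A cut node between these components writes $B$ as $P\cup P'$, where $A$ does not split $P$ and $A'$ does not split $P'$. Hence $A$ and $A'$ are nested, are disjoint, or have union $B$. So $\mathcal C_B$ is crossing. The required sets form the resulting Steiner sum, and Theorem 1.2 applies.

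(b) The pairs with $\lambda_J=0$ define a Steiner forest problem in $G/J$, which has factor 2 by Theorem 1.1. The pairs with $\lambda_J=1$ require exactly the sets whose cut in $J$ is a single bridge separating one of those pairs. This is an instance of (a), in which each such bridge carries the pair of its ends. Taking the union of the two solutions for each colour gives $2+28$. ■

### 5.2 Two-Edge-Connected Spanning Subgraphs

**Proof of Theorem 1.4:** Put $J=\{e:x_e\ge1/2\}$ into all $k$ subgraphs, and let $E'=E-J$. Each edge of $J$ is used $k\le2kx_e$ times. It remains to treat the cuts containing one edge of $J$ or none.

A cut containing exactly one edge of $J$ has $x$-value at least 1 on $E'$, since $x\le1$. Apply Corollary 1.3(a) to $(V,E')$ with all bridges of $J$. We obtain $k$ subsets of $E'$ that each meet all these cuts and together use each $e$ at most $28kx_e$ times.

For the cuts avoiding $J$, let $G/J$ have $n$ nodes, and let $r$ be its graphic rank function on $E'$. Let $M$ be the union of two copies of this matroid. Its rank function is [12]
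$$r_M(A)=\min_{A'\subseteq A}\bigl(|A-A'|+2r(A')\bigr).$$
Put $y=2x$ on $E'$, so that $y\le1$. If $A'$ has $t\ge2$ components in $G/J$, then $x(E'-A')\ge t$. Consequently, for all $A'\subseteq A\subseteq E'$,
$$y(E'-A)+|A-A'|\ge y(E'-A')\ge2(n-1-r(A')).$$
Hence $y(E'-A)\ge2(n-1)-r_M(A)$ for all $A$. In particular, the support of $y$ has rank $2(n-1)$.

Replace each element $e$ of $M$ by $ky_e$ parallel elements. By Edmonds' base packing theorem [12], the resulting matroid has $k$ disjoint bases. Each base consists of distinct edges of $E'$ forming two disjoint spanning trees of $G/J$. Add one base to each of our subgraphs.

Every cut now has two distinct edges in every subgraph. Each $e\in E'$ is used at most $28kx_e+2kx_e$ times. ■

## 6 Two Covers for Arbitrary Families

**Proof of Theorem 1.5:** Adding complements keeps $\mathcal F$ skew crossing, so assume that it is closed under complementation. Take a counterexample minimizing $|V|+|E|$, and call a member tight if its degree is 4.

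Contracting a node set and keeping the members that do not split it preserves the hypotheses. Minimality therefore gives three properties.

1. No subgraph on at least two nodes has two disjoint spanning trees. Otherwise contract it and give one tree to each solution. In particular, $G$ is simple.
2. Any two nodes are separated by a member. A minimal member is split by no member, so every member contains a singleton member.
3. No splitting preserves $d\ge4$ on $\mathcal F$.

Let $va$ be an edge. As in Lemma 2.1, the tight sets containing $a$ but not $v$ are closed under union. By property 3, parity and symmetry, each other neighbour of $v$ lies in one of them. Thus there is a tight set $X_v$ that omits $v$ and contains all its neighbours. In particular, $d(v)\le4$.

Choose a minimal tight set $Z$ containing at least two non-isolated nodes. Such a set exists, since each $X_v$ contains two.

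We claim that a node $v\in Z$ of degree 2 has no neighbour in $Z$. Let its neighbours be $a$ and $b$, and suppose $a\in Z$. Apply (1) and (2), without marks, to $Z$ and $X_v$. There are two possibilities.

- The set $Z-X_v$ is tight. By minimality, $v$ is its only non-isolated node. Its degree is then 2, a contradiction.
- The set $Z\cap X_v$ is tight, and no edge joins $Z-X_v$ to $X_v-Z$. Then $Z\cap X_v$ contains both $a$ and $b$, contradicting minimality.

This proves the claim.

Let $t$ be the number of nodes of degree 4 in $Z$. Property 2 gives $t\ge1$. If $t=1$, then by the claim $Z$ induces no edges, so $d(Z)\ge6$, a contradiction. Hence $t\ge2$, and these $t$ nodes induce at least $(4t-4)/2=2(t-1)$ edges.

Take a minimal set $S$ with $|S|\ge2$ that induces at least $2(|S|-1)$ edges. It satisfies the partition condition of Nash-Williams and Tutte for two disjoint spanning trees. This contradicts property 1. ■

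In particular, the conjecture of [3] holds for $k=4$ whenever the multi-graph $4x$ is Eulerian: use each of the two solutions twice.

## 7 Conclusions

We have obtained constant-factor integer decompositions for Steiner sums of crossing families and for 2-edge-connected spanning subgraphs. We have not obtained the conjectured factor 2 for these problems, nor any constant for all skew crossing families.

Two cases lie just beyond our method. The first is augmentation by one for an arbitrary set of pairs within a biconnected graph, where the required cuts need not form a crossing family. The second is Theorem 1.4 for connectivity three or more, where a deficient cut can split several components of $J$ at once.
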